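\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand\td{\overset{d}{\longrightarrow}}
\newcommand\cP{\mathcal{P}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\noindent{\bf\Large A Short Proof of the Central Limit Theorem for the
Likelihood Ratio Test of Independence of Normal Vectors}

\vspace{20pt}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} Split a $p$-variate normal vector into
blocks, the largest of size $q_{\max}$, and test their independence
from $n>p$ observations. Hu and Qi (2022) proved that the
log-likelihood ratio is asymptotically normal under the null
hypothesis exactly when $p\to\infty$ and $n-q_{\max}\to\infty$. We
give a short proof with the same hypotheses and the same normalizing
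constants. The statistic is a sum of independent terms, one for each
pair of coordinates in different blocks. Their moments are controlled
by those of an exponential variable, and Lyapunov's condition follows
by counting pairs. No expansion of the gamma function and no division
into growth regimes is needed. The argument also yields a
Berry--Esseen bound for arbitrary block sizes, the non-normal limits,
and the chi-square approximation to the adjusted statistic.

\section{Introduction}\label{intro}

The likelihood ratio test (LRT) for the independence of $k$ groups of
normal variables goes back to Wilks~\cite{Wilks}. In fixed dimension
$p$ its null distribution has a chi-square limit as the sample size
$n$ grows. For growing $p$, normal limits were obtained under various
restrictions on the group sizes by Jiang and Yang~\cite{JY}, Jiang and
Qi~\cite{JQ}, Qi et al.~\cite{QWZ}, and Dette and
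D\"ornemann~\cite{DD}. D\"ornemann~\cite{D} treated non-normal data.

Hu and Qi~\cite{HQ} found the necessary and sufficient conditions for
a normal limit, and theirs is the only earlier proof we know in this
generality. They expand the logarithm of the moment-generating
function, which is a ratio of multivariate gamma functions. The
remainders are controlled by a bound on the second derivative of the
error in Stirling's formula and by three lemmas of uniform estimates
\cite[Lemmas 4.4--4.6]{HQ}.

Special cases have also been proved with limit theorems for
independent summands. Dette and D\"ornemann~\cite{DD} do this when the
block sizes are proportional to $n$ and $\lim p/n<1$.
Zhao~\cite[Appendix D]{Z1} verifies Lyapunov's condition for blocks of
size one, using polygamma estimates in three regimes. Both start from
the classical representation with one beta factor for each coordinate
outside the first block \cite[Theorem 11.2.4]{M}, in which both beta
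parameters vary.

The purpose of this paper is to prove the full theorem by an
elementary argument. We use one beta factor for each \emph{pair} of
coordinates in different blocks. The second parameter is then always
$1/2$, and the first depends only on $n$ and the distance between the
two indices. The block sizes enter only through the number of pairs at
each distance. Crude bounds on these numbers give both Lyapunov's
condition and the required approximation of the variance.

The two distributional facts we use are known, and we include their
short proofs. The factorization over pairs is an instance of the
edge-by-edge factorization in decomposable Gaussian graphical models;
see Porteous~\cite{Po} and Lauritzen~\cite[Chapter 5]{L}, and
Joe~\cite{Joe} for its form in terms of partial correlations. Merging
consecutive beta factors to obtain exponential variables is a
classical device in the exact distribution theory of Wilks' statistic;
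see, e.g., Coelho~\cite{C}. Our contribution is to combine these facts
with the count in Lemma~\ref{count}, which makes the analytic
estimates of \cite{HQ} unnecessary.

Section~\ref{main} states the results. Section~\ref{lemmas} contains
three lemmas, from which the theorems are deduced in
Section~\ref{proofs}.

\section{Main results}\label{main}

Let $k\ge2$, and let $q_1,\dots,q_k$ be positive integers with sum
$p<n$. All of them may depend on $n$. Divide $\{1,\dots,p\}$ into
consecutive blocks of these sizes, and put
\[
q_{\max}=\max_i q_i,\qquad r=p-q_{\max},\qquad v=n-p .
\]
Given independent observations $\mathbf x_1,\dots,\mathbf x_n$ from
$N_p(\mu,\Sigma)$, with $\Sigma$ positive definite, the null
hypothesis is
\begin{equation}\label{H0}
H_0:\ \Sigma\text{ is block diagonal with respect to these blocks.}
\end{equation}
Let $\mathbf A=\sum_{i=1}^n(\mathbf x_i-\bar{\mathbf x})(\mathbf
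x_i-\bar{\mathbf x})'$, where $\bar{\mathbf x}$ is the sample mean,
and let $\mathbf A_{11},\dots,\mathbf A_{kk}$ be its diagonal blocks.
The LRT statistic is
\[
\Lambda_n=W_n^{n/2},\qquad
W_n=\frac{|\mathbf A|}{\prod_{i=1}^k|\mathbf A_{ii}|}.
\]
For a function $g$ on the positive integers, write
\[
\Psi[g(x)]=\sum_{j=1}^p g(n-j)-\sum_{i=1}^k\sum_{j=1}^{q_i}g(n-j).
\]
With $\psi=\Gamma'/\Gamma$, the normalizing constants of \cite{HQ} are
\begin{equation}\label{constants}
\mu_n=-n\,\Psi\Big[\psi\Big(\frac x2\Big)\Big],\qquad
\sigma_n^2=n^2\,\Psi\Big[\frac2x+\frac2{x^2}\Big].
\end{equation}

The four theorems below are due to Hu and Qi and keep their numbering.
The first is the main one.

\begin{theorem}\label{thm1}
If $p\to\infty$ and $n-q_{\max}\to\infty$, then under \eqref{H0}
\[
T_0:=\frac{-2\log\Lambda_n-\mu_n}{\sigma_n}\td N(0,1).
\]
\end{theorem}

\noindent\textbf{Remark 1.} Our proof also gives a rate. Let $\Phi$ be
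the standard normal distribution function. There is an absolute
constant $C$ such that, under \eqref{H0}, for all $n>p$ and all block
sizes,
\begin{equation}\label{BE}
\sup_x|P(T_0\le x)-\Phi(x)|\le
\frac{C}{\sqrt{\min(v,p-1)+\log(1+r)}}.
\end{equation}
A finer bound is given in \eqref{BE2}. For earlier error bounds, see
Ulyanov et al.~\cite{UWF} for Wilks' lambda distribution, which is the
case $k=2$, and Zhao~\cite{Z2} for blocks of size one.

\begin{theorem}\label{thm2}
If $r$ and $v$ are constant for large $n$, then under \eqref{H0}
\[
\frac{-2\log\Lambda_n-rn\log n}{n}\td-\sum_{j=v}^{r+v-1}\log Y_j ,
\]
where the $Y_j$ are independent and $Y_j\sim\chi_j^2$.
\end{theorem}

\noindent\textbf{Remark 2.} The statement in the arXiv version of
\cite{HQ} has $n\log n$ in place of $rn\log n$. The factor $r$ is
needed when $r>1$.

\begin{theorem}\label{thm3}
Under \eqref{H0}, the conditions $p\to\infty$ and
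$n-q_{\max}\to\infty$ are necessary and sufficient for
$(-2\log\Lambda_n-a_n)/b_n\td N(0,1)$ to hold with some real $a_n$ and
some $b_n>0$.
\end{theorem}

Let $f=\frac12(p^2-\sum_i q_i^2)$. The adjusted statistic of Qi et
al.~\cite{QWZ}, formed with the constants \eqref{constants}, is
$Z_n=f+\sqrt{2f}\,T_0$.

\begin{theorem}\label{thm4}
If $n-q_{\max}\to\infty$, then under \eqref{H0}
\[
\sup_x|P(Z_n\le x)-P(\chi_f^2\le x)|\to0 .
\]
\end{theorem}

\section{Some lemmas}\label{lemmas}

Let $a(j)$ be the first index of the block containing $j$. The pairs
of indices in different blocks form the set
\[
\cP=\{(i,j):\ 1\le j\le p,\ 1\le i<a(j)\},
\]
which has $f$ elements. Put
\[
d_{ij}=n-1-(j-i),\qquad S_m=\sum_{(i,j)\in\cP}d_{ij}^{-m},\qquad
N=v^2S_2 .
\]
Let $z_1,z_2,\dots$ be independent standard normal variables, and set
\[
Q_d=z_1^2+\dots+z_d^2,\qquad L_d=\log(Q_{d+1}/Q_d),\qquad d\ge1 .
\]
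The nonnegative variables $L_1,L_2,\dots$ are independent. Indeed,
$L_1,\dots,L_{d-1}$ depend only on the direction of $(z_1,\dots,z_d)$.
This direction is independent of the pair $(Q_d,z_{d+1})$, which
determines $L_d$.

\begin{lemma}\label{rep}
Under \eqref{H0},
\[
-2\log\Lambda_n=n\sum_{(i,j)\in\cP}X_{ij},
\]
where the $X_{ij}$ are independent and $X_{ij}$ has the law of
$L_{d_{ij}}$.
\end{lemma}

\begin{proof}
Nonsingular linear maps within blocks do not change $W_n$, so we may
take $\Sigma=I$. The centered columns $\mathbf y_1,\dots,\mathbf y_p$
of the $n\times p$ data matrix are then independent standard normal
vectors in the $(n-1)$-dimensional space orthogonal to $(1,\dots,1)'$,
and $\mathbf A$ is their Gram matrix. For $i\le j$, let $R_{ij}$ be
the squared distance from $\mathbf y_j$ to the span of $\mathbf
y_i,\dots,\mathbf y_{j-1}$, with $R_{jj}=\|\mathbf y_j\|^2$. Computing
each determinant by Gram--Schmidt gives
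\begin{equation}\label{GS}
W_n=\prod_{j=1}^p\frac{R_{1j}}{R_{a(j),j}}
=\prod_{(i,j)\in\cP}\frac{R_{ij}}{R_{i+1,j}} .
\end{equation}
Set $X_{ij}=\log(R_{i+1,j}/R_{ij})$.

Fix $j$ and condition on $\mathbf y_1,\dots,\mathbf y_{j-1}$, which
are almost surely linearly independent. The orthogonal complements of
the spans above increase with $i$ and have dimensions $d_{ij}$. Taking
an orthonormal basis adapted to this chain, we see that
\begin{equation}\label{cond}
(R_{ij})_{i\le j}\ \text{ is conditionally distributed as }\
(Q_{d_{ij}})_{i\le j}.
\end{equation}
Since $d_{i+1,j}=d_{ij}+1$, the variables $X_{ij}$ with $i<a(j)$ are
conditionally independent with the stated laws. These laws do not
depend on $\mathbf y_1,\dots,\mathbf y_{j-1}$, and those vectors
determine every $X_{i'j'}$ with $j'<j$. Hence all the $X_{ij}$ are
independent.
\end{proof}

\begin{lemma}\label{mom}
For every $d\ge1$,
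\[
EL_d=\psi\Big(\frac{d+1}2\Big)-\psi\Big(\frac d2\Big),\qquad
0\le\Var L_d-\frac2{d^2}\le\frac4{d^3},\qquad
E|L_d-EL_d|^3\le\frac{96}{d^3}.
\]
\end{lemma}

\begin{proof}
The mean follows from $E\log Q_d=\log2+\psi(d/2)$.

The ratio $Q_d/Q_{d+2}$ is beta$(d/2,1)$, with distribution function
$x^{d/2}$ on $[0,1]$. Thus $L_d+L_{d+1}$ is exponential with mean
$2/d$. The two summands are independent and nonnegative, so
\begin{equation}\label{exp}
\Var L_d+\Var L_{d+1}=\frac4{d^2},\qquad EL_d^3\le\frac{48}{d^3}.
\end{equation}
The third assertion follows, because
$|L_d-EL_d|^3\le L_d^3+(EL_d)^3\le L_d^3+EL_d^3$.

Put $e_d=\Var L_d-2/d^2$. By \eqref{exp}, $e_d\to0$ and
\[
e_d+e_{d+1}=\delta_d:=\frac2{d^2}-\frac2{(d+1)^2}
=\int_d^{d+1}\frac{4}{x^3}\,dx .
\]
Therefore $e_d=\delta_d-\delta_{d+1}+\delta_{d+2}-\cdots$. As
$\delta_d$ decreases, $0\le e_d\le\delta_d\le4/d^3$.
\end{proof}

\begin{lemma}\label{count}
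For all $n>p$ and all block sizes,
\begin{equation}\label{N}
N\ge\tfrac14\min(v,p-1),\qquad N\ge\log(1+r),
\end{equation}
and
\begin{equation}\label{S}
\frac{S_3}{S_2^{3/2}}\le\frac1{\sqrt N},\qquad
\frac{S_3}{S_2}\le\sqrt{\frac2N}.
\end{equation}
\end{lemma}

\begin{proof}
For $1\le t\le p-1$, exactly $t$ pairs $1\le i<j\le p$ have
$j-i=p-t$, and for them $d_{ij}=v+t-1$. Let $c_t$ be the number of
these pairs that lie in $\cP$. Then
\[
1\le c_t\le t,\qquad\text{and}\qquad c_t=t\ \text{ for }t\le r .
\]
The bound $c_t\ge1$ holds because the $t$ real intervals $[i,j]$ cover
$[1,p]$, so one of them contains $q_1+\frac12$. The equality holds
because indices at distance at least $q_{\max}$ cannot share a block.

In the sum
\[
N=\sum_{t=1}^{p-1}c_t\Big(\frac{v}{v+t-1}\Big)^2,
\]
each term with $t\le v$ is at least $1/4$. Each term with $t\le r$ is
at least $1/t$, since $v+t-1\le vt$. This proves \eqref{N}.

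From $d_{ij}\ge v$ we get $S_3\le S_2/v$, which is the first bound in
\eqref{S}. From $c_t\le v+t-1$ we get $S_3\le\sum_{d\ge
v}d^{-2}\le2/v$. Multiplying the two gives $S_3^2\le2S_2/v^2$, which
is the second.
\end{proof}

\section{Proofs of the main results}\label{proofs}

For a finite sum $\sum U_i$ of independent variables with finite third
moments and positive total variance, the Lyapunov ratio is
$\ell=\sum E|U_i-EU_i|^3/(\sum\Var U_i)^{3/2}$. By Lyapunov's theorem,
a sequence of such sums, standardized, tends to $N(0,1)$ if
$\ell\to0$. By the Berry--Esseen inequality, the distribution function
of the standardized sum is uniformly within $C_0\ell$ of $\Phi$, with
$C_0$ absolute. See Petrov~\cite{Pe}.

\begin{proof}[Proof of Theorem~\ref{thm1}]
Index $j$ has position $j-a(j)+1$ in its block. Hence, telescoping in
$i$, we have for any $g$
\[
\Psi[g(x)]=\sum_{j=1}^p\big(g(d_{1j})-g(d_{a(j),j})\big)
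=\sum_{(i,j)\in\cP}\big(g(d_{ij})-g(d_{ij}+1)\big).
\]
Applying this to \eqref{constants}, and using Lemmas~\ref{rep} and
\ref{mom} for the mean, we obtain
\begin{equation}\label{ident}
\mu_n=E(-2\log\Lambda_n),\qquad
\frac{\sigma_n^2}{n^2}=\sum_{(i,j)\in\cP}
\Big(\frac2{d_{ij}^2}+\frac2{d_{ij}(d_{ij}+1)^2}\Big).
\end{equation}
Let $s_n^2=\Var(-2\log\Lambda_n)$, and let $\ell_n$ be the Lyapunov
ratio of the sum in Lemma~\ref{rep}. By Lemma~\ref{mom} and
\eqref{ident}, both $s_n^2/n^2$ and $\sigma_n^2/n^2$ lie in
$[2S_2,\,2S_2+4S_3]$. So Lemma~\ref{mom} and \eqref{S} give
\begin{equation}\label{final}
\ell_n\le\frac{96S_3}{(2S_2)^{3/2}}\le\frac{34}{\sqrt N},\qquad
\Big|\log\frac{\sigma_n}{s_n}\Big|\le\frac{S_3}{S_2}\le\sqrt{\frac2N}.
\end{equation}
By \eqref{N}, $N$ can stay bounded along a subsequence only if $r$ and
$\min(v,p-1)$ both do. This is impossible when $p\to\infty$ and
$v+r=n-q_{\max}\to\infty$. Hence $N\to\infty$, so $\ell_n\to0$ and
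$\sigma_n/s_n\to1$. Lyapunov's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Remark 1]
Since $|x\Phi'(x)|\le1$, we have $|\Phi(\lambda
x)-\Phi(x)|\le|\log\lambda|$ for all $x$ and all $\lambda>0$. Take
$\lambda=\sigma_n/s_n$. The bounds \eqref{final} hold for every $n>p$,
so the Berry--Esseen inequality yields
\begin{equation}\label{BE2}
\sup_x|P(T_0\le x)-\Phi(x)|\le\frac{34C_0+\sqrt2}{\sqrt N}.
\end{equation}
Now \eqref{BE} follows from \eqref{N}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Permuting the blocks does not change $W_n$, so let $q_1=q_{\max}$.
Then \eqref{GS} becomes
\[
n^rW_n=\prod_{j=q_1+1}^p\frac{R_{1j}}{R_{a(j),j}/n}.
\]
By \eqref{cond}, the numerators are independent chi-square variables
with $r+v-1,\dots,v$ degrees of freedom. Each $R_{a(j),j}$ in this
product is chi-square with between $n-r$ and $n-1$ degrees of freedom,
so each of the $r$ denominators tends to $1$ in probability. Thus
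$n^rW_n\td\prod_{j=v}^{r+v-1}Y_j$, and it remains to take logarithms.
\end{proof}

For the last two theorems we need the classical limit. If $k$ and the
$q_i$ are fixed, then
\begin{equation}\label{fixed}
-2\log\Lambda_n\td\chi_f^2,\qquad\mu_n\to f,\qquad\sigma_n^2\to2f .
\end{equation}
Indeed, each $d=d_{ij}$ satisfies $d/n\to1$, so
$nL_d=n\log(1+z_{d+1}^2/Q_d)\td\chi_1^2$ by the law of large numbers.
The means converge too, since the third moments are bounded by
\eqref{exp}. Now \eqref{fixed} follows from Lemma~\ref{rep} and
\eqref{ident}. All the limits proved so far also hold along
subsequences, with the same proofs.

\begin{proof}[Proof of Theorem~\ref{thm3}]
Theorem~\ref{thm1} gives sufficiency. If one of the two conditions
fails, there is a subsequence along which either $k$ and all the $q_i$
are constant, or $r$ and $v$ are constant. By \eqref{fixed} or
Theorem~\ref{thm2}, an affine normalization of $-2\log\Lambda_n$
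converges along it to $\chi_f^2$ or to $U=-\sum_{j=v}^{r+v-1}\log
Y_j$. Both limits are nondegenerate. Neither is normal: the first is
positive, and $Ee^{vU/2}=\infty$ because $EY_v^{-v/2}=\infty$. By the
convergence of types theorem, nondegenerate limits under two affine
normalizations differ only in location and scale. Hence no
normalization gives the limit $N(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4}]
Every subsequence has a further one along which either $k$ and all the
$q_i$ are constant, or $p\to\infty$. In the first case
$Z_n\td\chi_f^2$ by \eqref{fixed}. In the second case $f=\sum_t
c_t\ge p-1\to\infty$, so $(\chi_f^2-f)/\sqrt{2f}\td N(0,1)$, and
$(Z_n-f)/\sqrt{2f}=T_0$ has the same limit by Theorem~\ref{thm1}. In
both cases the limiting distribution function is continuous, so the
distribution functions converge uniformly.
\end{proof}

\end{document}
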